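# The Price of Averaging Margins in Multi-Class Deep Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

One of the objective functions of multi-class deep boosting, $F_{\text{maxsum}}$, replaces the margin of an ensemble by the weighted sum of the margins of its trees. We ask how much deeper the trees must be to make up for this substitution. Suppose that a vote of depth-$D$ trees separates the data with margin $\rho$. With $c\ge3$ classes, we show that the worst-case depth required is $D\lceil\kappa_c/\rho\rceil$, up to an additive $D$, where $\kappa_c=\max_{2\le k\le c}\log(k-1)/k$. In particular, the constant stops growing at five classes. We also give the trade-off between depth and margin above this threshold, show that the corresponding depth for AdaBoost.M1 is $\Theta(D/\rho^2)$, and prove that the complexity penalty incurred is $2^{\Theta(D/\rho)}$. Finally, we exhibit three-class problems separable by stumps on which every minimizer of $F_{\text{maxsum}}$, for every positive size penalty, is at chance level after $e^{\Omega(1/\rho)}$ examples, while the minimizer of $F_{\text{sum}}$ has vanishing error.

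## 1 Introduction

Deep boosting [Cortes et al., 2014] lets an ensemble use very complex base classifiers and charges each one according to its complexity. Kuznetsov et al. [2014] extended the method to multi-class classification and proposed four objective functions. One of them, $F_{\text{maxsum}}$, depends on a base classifier only through its own margins. Each tree is then summarized by one number per example, which can be computed in advance, and the resulting algorithm, MDeepBoostMaxSum, is as simple as binary boosting.

With two classes, the average of the margins is the margin of the average. With more classes it can be smaller, and little is known about the loss. The consistency analysis of Kuznetsov et al. [2014] covers only the other three objectives. Their comparison of $F_{\text{maxsum}}$ with $F_{\text{sum}}$ loses a factor exponential in the norm of the mixture weights. However, a comparison at fixed weights ignores the main freedom of deep boosting, which is to move to deeper trees. This raises the following question: *if shallow trees have a large ensemble margin, how deep must trees be for their average margin to be positive, and at what cost?*

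The closest earlier work concerns AdaBoost.M1 [Freund and Schapire, 1997], which corresponds to trees that predict a single label at each leaf. Mukherjee and Schapire [2013] proved that, for a fixed base family, its weak-learning condition is strictly stronger than separability. Kégl [2013] noted that single-label trees must be grown large in practice to satisfy such conditions. These works do not quantify the depth needed. They also do not cover the trees of deep boosting, whose leaves hold distributions over the labels. The difference matters, since a uniform leaf has margin zero and thus abstains at no cost.

We answer the question for both kinds of trees. Section 2 introduces the objective functions. Section 3 determines the depth required, the margin achievable and the penalty incurred. Section 4 gives an exponential separation in sample complexity between $F_{\text{maxsum}}$ and $F_{\text{sum}}$. The proofs are in Appendices A–F, and Appendix G discusses related algorithms.

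## 2 Objective functions

Let $\mathcal Y=[c]=\{1,\dots,c\}$, and let $\log$ denote the natural logarithm. A *tree* $h$ on $\mathbb R^d$ compares one feature with a threshold at each internal node and stores a probability vector over $\mathcal Y$ at each leaf. We write $h(x,y)$ for the probability of $y$ at the leaf reached by $x$, and $s(h)$ for the number of internal nodes. A tree is *hard* if all its leaf vectors are point masses.

An ensemble is a finite sum $f_{\boldsymbol\alpha}=\sum_j\alpha_jh_j$ with $\boldsymbol\alpha\ge0$. The margin of a function $f$ and the *averaged margin* of an ensemble are

$$\rho_f(x,y)=f(x,y)-\max_{y'\ne y}f(x,y'),\qquad \bar\rho_{\boldsymbol\alpha}(x,y)=\sum_j\alpha_j\rho_{h_j}(x,y).$$

They satisfy $\bar\rho_{\boldsymbol\alpha}\le\rho_{f_{\boldsymbol\alpha}}$. The generalization error is $R(f)=\Pr[\rho_f(x,y)\le0]$.

Given $m$ examples and a convex, strictly increasing function $\Phi$, the two objectives that we compare are

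$$F_{\text{maxsum}}(\boldsymbol\alpha)=\frac1m\sum_{i=1}^m\Phi\big(1-\bar\rho_{\boldsymbol\alpha}(x_i,y_i)\big)+\sum_j\alpha_j\Lambda(s(h_j)),$$

$$F_{\text{sum}}(\boldsymbol\alpha)=\frac1m\sum_{i=1}^m\sum_{y\ne y_i}\Phi\big(1-f_{\boldsymbol\alpha}(x_i,y_i)+f_{\boldsymbol\alpha}(x_i,y)\big)+\sum_j\alpha_j\Lambda(s(h_j)).$$

Here $\Lambda(s)=\lambda r(s)+\beta$ with $\lambda,\beta\ge0$, and

$$r(s)=\sqrt{\frac{(4s+2)\log_2(d+2)\log(m+1)}{m}}=r(0)\sqrt{2s+1}$$

is the Rademacher complexity bound for trees used by Kuznetsov et al. [2014].

A finite set $S$ of labeled points, in any dimension, is *$(D,\rho)$-separable* if some convex combination $f$ of trees of depth at most $D$ satisfies $\rho_f\ge\rho$ on $S$. We define

$$\gamma_K(S)=\sup_{\boldsymbol\alpha}\min_{(x,y)\in S}\bar\rho_{\boldsymbol\alpha}(x,y),$$

where $\boldsymbol\alpha$ ranges over convex combinations of trees of depth at most $K$. We define $\gamma^{\text{hard}}_K(S)$ in the same way with hard trees. The uniform leaf shows that $\gamma_K(S)\ge0$.

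If $\gamma_K(S)>0$, the exponential loss in $F_{\text{maxsum}}$ can be driven to zero on every sample from $S$. If $\gamma_K(S)=0$, linear programming duality over the rounded trees of Lemma 6 gives a sample from $S$, with repetitions, on which no depth-$K$ tree has positive mean margin. By Jensen's inequality, the empty ensemble then minimizes $F_{\text{maxsum}}$ over these trees for all $\lambda$ and $\beta$.

## 3 Depth, margin and penalty guarantees

Throughout this section, $c\ge3$, $D\ge1$ and $0<\rho\le1/8$. Infima and suprema over $S$ range over all $(D,\rho)$-separable sets with labels in $[c]$.

### 3.1 Depth

Let $\kappa_c=\max_{2\le k\le c}\log(k-1)/k$, that is,

$$\kappa_3=\frac{\log2}3\approx0.231,\qquad\kappa_4=\frac{\log3}4\approx0.275,\qquad\kappa_c=\frac{\log4}5\approx0.277\quad\text{for }c\ge5.$$

**Theorem 1.** *Let $K^*$ be the least $K$ such that $\gamma_K(S)>0$ for every $(D,\rho)$-separable $S$. Then*

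$$D\Big\lceil\frac{\kappa_c}\rho\Big\rceil\ \le\ K^*\ \le\ D\Big\lceil\frac{\kappa_c}\rho\Big\rceil+D.$$

For stumps, this determines $K^*$ to within one level. The trees achieving the upper bound evaluate $n$ randomly drawn members of the separating ensemble and abstain unless all of them agree.

The constant reflects two competing effects. When $k$ labels share the vote almost equally, the correct one must outweigh $k-1$ rivals. On the other hand, each agreeing member multiplies its odds against a rival by about $e^{k\rho}$. The resulting requirement $nk\rho>\log(k-1)$ is hardest to meet at $k=5$.

### 3.2 Margin

A positive averaged margin can still be very small. The next result shows how it grows with the depth.

**Theorem 2.** *For every integer $n$ with $3/\rho\le n\le1/(100\rho^2)$,*

$$\exp\Big(-\frac{3c}{n\rho^2}\Big)\ \le\ \inf_S\gamma_{nD}(S)\ \le\ \exp\Big(-\frac1{90n\rho^2}\Big).$$

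*Moreover, $\inf_S\gamma^{\text{hard}}_{nD}(S)<0$ for $n\le1/(100\rho^2)$, and $\inf_S\gamma^{\text{hard}}_{nD}(S)\ge1/2$ for $n\ge8/\rho^2$.*

The condition $\gamma_K^{\text{hard}}(S)>0$ is the weak-learning condition of AdaBoost.M1. That algorithm therefore requires depth $\Theta(D/\rho^2)$ in the worst case. Abstention lowers the threshold to $\Theta(D/\rho)$, but for fixed $c$ the margin between the two thresholds is only $\exp(-\Theta(1/(n\rho^2)))$.

### 3.3 Penalty

Deep boosting charges for the size of a tree and need not restrict its depth. Up to the factor $\lambda r(0)$, the smallest size penalty compatible with a unit averaged margin is

$$W(S)=\inf\Big\{\sum_j\alpha_j\sqrt{2s(h_j)+1}\ :\ \boldsymbol\alpha\ge0,\ \bar\rho_{\boldsymbol\alpha}\ge1\text{ on }S\Big\},$$

where all trees are allowed. With the ensemble margin in place of $\bar\rho_{\boldsymbol\alpha}$, this quantity would be at most $2^{(D+1)/2}/\rho$.

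**Theorem 3.** *The following inequalities hold:*

$$\tfrac13\,2^{\kappa_cD/(2\rho)}\ \le\ \sup_SW(S)\ \le\ 2^{4D/\rho}.$$

Thus, an exponential loss in the comparison of $F_{\text{maxsum}}$ with $F_{\text{sum}}$ remains even after the ensemble is re-optimized over all trees.

## 4 Learning guarantees

A large penalty does not by itself imply a large error. One could decrease $\lambda$ until the sample is fitted and hope that the resulting vote generalizes. The following theorem shows that this can fail for all values of the parameters at once. In this section, minimizers are taken over ensembles of arbitrary trees.

**Theorem 4.** *Let $m$ be sufficiently large and let $\rho=1/(5000\log m)$. There is a distribution $\mathcal D$ on $\{0,1\}^d\times[3]$, with $\log d=O(\log^3m)$ and $(1,\rho)$-separable support, such that the following holds with probability at least $1-1/m$ over an i.i.d. sample of size $m$. For all $\lambda>0$, all $\beta\ge0$ and all $\Phi$, every minimizer $\boldsymbol\alpha$ of $F_{\text{maxsum}}$ satisfies $R(f_{\boldsymbol\alpha})\ge2/3$.*

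The corresponding upper bounds follow from Theorem 3 and the margin bound of Kuznetsov et al. [2014].

**Corollary 5.** *Let $\mathcal D$ be any distribution on $\{0,1\}^d\times[3]$ with $(1,\rho)$-separable support, where $\rho\le1/8$. Take $\Phi=\exp$, $\lambda=1$ and $\beta=0$, and set $\xi=\log^2(m)\sqrt{\log(d+2)/m}$. With probability at least $1-1/m$, every minimizer of $F_{\text{sum}}$ has error $O(\xi/\rho)$, and every minimizer of $F_{\text{maxsum}}$ has error $O(16^{1/\rho}\xi)$.*

On the distribution of Theorem 4, the error of $F_{\text{sum}}$ is therefore $O(\log^5(m)/\sqrt m)$, while $F_{\text{maxsum}}$ does no better than chance. Since $m=e^{1/(5000\rho)}$ there, the worst-case sample complexity of $F_{\text{maxsum}}$ depends on the margin as $e^{\Theta(1/\rho)}$, against $\widetilde O(1/\rho^2)$ for $F_{\text{sum}}$.

## 5 Conclusion

Deeper trees can always compensate for averaging margins. With three or more classes, however, the worst-case depth is multiplied by about $\kappa_c/\rho$, and the penalty and sample complexity become exponential in $1/\rho$.

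Our lower bounds use high-dimensional data and need not describe typical datasets. We leave open whether the factor $c$ in Theorem 2 can be removed. We also leave open whether Theorem 4 persists when a cap on the tree size or depth is tuned jointly with a vanishing $\lambda$. For fixed $\lambda$, arbitrary caps are covered at the end of Appendix E.

## A Basic constructions

### A.1 Rounding

A tree is *rounded* if each leaf either predicts one label or abstains, that is, holds the uniform vector. Its margin is $1$, $-1$ or $0$ according as it is correct, is wrong or abstains.

**Lemma 6.** *For every tree $h$, there is a random rounded tree $h'$ with the same tests such that $\rho_h\le\mathrm E[\rho_{h'}]$ pointwise. Consequently, under any distribution on labeled points,*

$$\mathrm E[\rho_h]\le\sum_{\text{leaves }l}\ \max_{a\in\mathcal Y}\big(\Pr[l,y=a]-\Pr[l,y\ne a]\big)_+.\tag{1}$$

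*Proof.* At a given leaf, let $a$ be a top label and let $g\in[0,1]$ be the gap between the two largest entries. At that leaf,

$$\rho_h(x,y)\le g\,(2\cdot1_{y=a}-1).\tag{2}$$

Let $h'$ predict $a$ there with probability $g$ and abstain otherwise. □

### A.2 Sampling

Our upper bounds sample from the separating ensemble, a technique of Schapire et al. [1997]. An *$n$-sample rule* is a possibly randomized map from $\mathcal Y^n$ to $\mathcal Y\cup\{\text{abstain}\}$. Suppose that it is applied to $n$ independent draws from a distribution $p$ with

$$p_y\ge p_{y'}+\rho\quad\text{for all }y'\ne y.\tag{3}$$

Its *advantage* is the probability that it outputs $y$ minus the probability that it outputs another label.

**Lemma 7.** *Let $S$ be $(D,\rho)$-separable by $f$. For every $n$-sample rule, there is a convex combination of rounded trees of depth at most $nD$ whose averaged margin at each $(x,y)\in S$ is the advantage of the rule at $p=f(x,\cdot)$. If the rule never abstains, the trees are hard.*

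*Proof.* Draw a tree according to the weights of $f$, and then draw a label at each leaf from its vector. The resulting hard tree has output distribution $f(x,\cdot)$ at every $x$. Evaluate $n$ independent such trees in succession and apply the rule. For each outcome of the random choices, this computation is a rounded tree of depth at most $nD$. □

All the rules below treat the labels symmetrically. When analyzing them, we assume that $y=1$ in (3).

### A.3 A distribution of pairwise votes

Fix $3\le k\le c$, an integer $M$, and $\rho'>\rho$ such that $\epsilon=(k-1)\rho'<1$. Define a distribution $Q$ as follows.

1. Draw $y$ uniformly from $[k]$.
2. For each pair of labels in $[k]$, draw $M$ *votes* with values in that pair, all independent given $y$. If the pair contains $y$, a vote equals $y$ with probability $(1+\epsilon)/2$. Otherwise it is uniform.
3. Encode each vote as the parity of its own $D$ Boolean features, drawn uniformly subject to that parity.

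The parity encoding is a standard device in query complexity. Each of the $T=M\binom k2$ votes is computed by a hard tree of depth $D$. Let $f$ be the uniform average of these trees. Given $y$, for $y'\in[k]\setminus\{y\}$,

$$\mathrm E[f(x,y)]=\frac{1+\epsilon}k,\qquad\mathrm E[f(x,y')]=\frac1k-\frac\epsilon{k(k-1)}.$$

The difference is $\rho'$. By Hoeffding's inequality, the set $S=\{(x,y):\rho_f(x,y)\ge\rho\}$ satisfies

$$\delta:=1-Q(S)\le(k-1)e^{-T(\rho'-\rho)^2/2}.\tag{4}$$

This set is $(D,\rho)$-separable. We denote by $P$ the distribution $Q$ conditioned on $S$.

A *pattern* $V$ assigns values to some $n$ votes. Let $n_y^+$ and $n_y^-$ be the numbers of these votes that $y$ wins and loses, and set $w_y=(1+\epsilon)^{n_y^+}(1-\epsilon)^{n_y^-}$. Since each vote has one winner and one loser,

$$Q(V\mid y)=2^{-n}w_y,\qquad\prod_{y\in[k]}w_y=(1-\epsilon^2)^n.\tag{5}$$

A nonempty leaf is a subcube. We say that it *reads* a vote if it fixes all $D$ features of that vote.

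**Lemma 8.** *Suppose that a leaf $l$ reads exactly $n$ votes, with pattern $V$. There is an integer $t\ge(D-1)n$ such that, under both $Q$ and $P$, $\Pr[l,y=a]=2^{-t}\Pr[V,y=a]$ for all $a$.*

*Proof.* The leaf is the intersection of $V$ with an event that fixes $D-1$ features of each vote read and at most $D-1$ features of each other vote. Under $Q$, these $t$ features are uniform and independent of the label and of all the votes. Membership in $S$ depends only on the label and the votes, so the same holds under $P$. □

## B Proof of Theorem 1

**Upper bound.** Let $n=\lceil\kappa_c/\rho\rceil+1$. Consider the rule that outputs a label when all $n$ draws equal it and abstains otherwise. Its advantage is $p_1^n-\sum_{y\ne1}p_y^n$. Since $S$ is finite, by Lemma 7 it suffices to show that the concave function

$$p\mapsto p_1-\|(p_2,\dots,p_c)\|_n$$

is positive whenever (3) holds.

Write $p=\rho\mathbf e_1+(1-\rho)u$, where $u$ is a probability vector whose first entry is maximal. The vector $u$ is a convex combination of the uniform distributions on its superlevel sets, all of which contain label 1. By concavity, we may assume that $u$ is uniform on $k\le c$ labels including 1. The claim then becomes

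$$a_k:=\Big(1+\frac{k\rho}{1-\rho}\Big)^n>k-1.$$

This is immediate for $k\le2$. For $3\le k\le\min(c,5)$, the inequality $1/\log(1+z)\le1/z+1/2$ gives

$$\frac{\log(k-1)}{\log\big(1+\frac{k\rho}{1-\rho}\big)}\le\log(k-1)\Big(\frac1{k\rho}-\frac1k+\frac12\Big)\le\frac{\kappa_c}\rho+0.3\log4<n.$$

For $5\le k<c$, we have $\kappa_c>1/4$ and hence $n\ge1+\frac1{(k-1)\rho}$. By Bernoulli's inequality,

$$\frac{a_{k+1}}{a_k}\ge1+\frac{n\rho}{1+(k-1)\rho}\ge\frac k{k-1}.$$

The claim follows for all $k\le c$ by induction.

**Lower bound.** Let $k=\min(c,5)$ and $n_0=\lceil\kappa_c/\rho\rceil$. Choose $\rho'\in(\rho,3/20]$ such that $(n_0-1)\rho'<\kappa_c$, and use the construction of Section A.3. Then $\epsilon\le(k-2)/k\le3/5$.

On $[0,(k-2)/k]$, the function $z\mapsto\log(1+z)-\frac{\log(1-z)}{k-1}-\frac{kz}{k-1}$ has derivative $\frac z{(k-1)(1-z)}-\frac z{1+z}\le0$, and it vanishes at zero. Therefore,

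$$\frac{(1-\epsilon)^{1/(k-1)}}{1+\epsilon}\ge e^{-k\rho'}.$$

Fix a pattern $V$ of $n<n_0$ votes and a label $a\in[k]$. The arithmetic-geometric mean inequality, (5) and the bound $w_a\le(1+\epsilon)^n$ yield

$$\frac{\sum_{y\ne a}w_y}{w_a}\ge(k-1)\Big(\frac{(1-\epsilon^2)^n}{w_a^k}\Big)^{\frac1{k-1}}\ge(k-1)e^{-(n_0-1)k\rho'}=:\theta>1.$$

Since $2^{-n}w_a\ge5^{-n_0}$, it follows that

$$Q(V,y\ne a)-Q(V,y=a)\ge(\theta-1)5^{-n_0}/k=:\eta.$$

The number $\eta$ does not depend on $M$. By (4), we can choose $M$ so that $\delta<\min(\eta,1/10)$. Conditioning on $S$ removes mass $\delta$, so $P(V,y\ne a)>P(V,y=a)$. By Lemma 8,

$$\text{under }P,\text{ a leaf that reads fewer than }n_0\text{ votes contributes zero to (1).}\tag{6}$$

Every leaf of a tree of depth less than $Dn_0$ is of this kind. Such a tree has $\mathrm E_P[\rho_h]\le0$, and thus $\gamma_{Dn_0-1}(S)=0$. □

## C Proof of Theorem 2

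Let $N=(N_1,\dots,N_c)$ be the label counts in $n$ draws from $p$. For every $p$, we have $\mathrm E\|N-np\|_2^2\le n$.

**Lower bound on $\gamma^{\text{hard}}$.** Output a most frequent label. An error requires $\|N/n-p\|_2\ge\rho/\sqrt2$, which has probability at most $2/(n\rho^2)$. For $n\ge8/\rho^2$, the advantage is at least $1/2$, and Lemma 7 applies.

**Lower bound on $\gamma$.** Let $\tau=\lceil1/\rho\rceil+1$. Output a label if its count exceeds every other count by at least $\tau$, and abstain otherwise. This is a fixed-sample version of a rule from sequential multinomial selection, and the label-swapping argument below comes from that literature [Alam, 1971, Levin and Robbins, 1981].

Let $E_y$ be the event that the output is $y$. Swapping the labels 1 and $y$ maps $E_1$ bijectively onto $E_y$. It multiplies the probability of a sequence by $(p_y/p_1)^{N_1-N_y}\le(p_y/p_1)^\tau$. Moreover,

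$$\sum_{y\ne1}\Big(\frac{p_y}{p_1}\Big)^\tau\le\frac1{p_1}\Big(1-\frac\rho{p_1}\Big)^{\tau-1}\le\frac{e^{-1/p_1}}{p_1}\le\frac1e.$$

The advantage is thus at least $(1-1/e)\Pr_p[E_1]$.

To bound this probability, let $\mu=(\tau+2\sqrt n)/n$. In the stated range, $\mu\le1.45/(n\rho)<1$. Set $q=(1-\mu)p+\mu\mathbf e_1$. Under $q$, with probability at least $1/2$, we have $\|N-nq\|_2\le\sqrt{2n}$. In that case $N_1-N_y\ge n\mu-2\sqrt n=\tau$ for all $y\ne1$. Hence $\Pr_q[E_1]\ge1/2$.

Since $p_1\ge1/c$, we have $\sum_yq_y^2/p_y=1+\mu^2(1-p_1)/p_1\le1+c\mu^2$. The Cauchy–Schwarz inequality gives

$$\Pr_p[E_1]\ge\frac{\Pr_q[E_1]^2}{(1+c\mu^2)^n}\ge\frac14\exp\Big(-\frac{2.2c}{n\rho^2}\Big).$$

As $n\rho^2\le1/100$, the advantage is at least $\exp(-3c/(n\rho^2))$.

**Upper bound on $\gamma$.** Use Section A.3 with $k=3$ and $\rho'=1.1\rho$, so that $\epsilon^2\le5\rho^2$ and $n\epsilon^2\le1/20$. We have $\mathrm E_P[\rho_h]\le\mathrm E_Q[\rho_h]+2\delta$, and $\delta\to0$ as $M\to\infty$. It therefore suffices to bound $\mathrm E_Q[\rho_h]$ for trees of depth at most $nD$, uniformly in $M$. Such a tree reads at most $n$ votes along any path.

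Suppose that label $a$ has a strict majority at a leaf under $Q$. By Lemma 8, $w_a$ exceeds the sum of the other two weights, and hence twice their geometric mean. By (5),

$$w_a^3>4(1-\epsilon^2)^n\ge3.8.$$

Since $\log w_a\le\epsilon(n_a^+-n_a^-)$, this implies

$$Z_a:=(n_a^+-n_a^-)-\epsilon(n_a^++n_a^-)>\frac1\epsilon\Big(\frac{\log3.8}3-\frac1{20}\Big)>\frac1{3\epsilon}.$$

Condition on $y=a$. When the tree queries the last feature of a vote, the value of that vote is independent of everything seen earlier. Thus $Z_a$ is a sum of at most $n$ martingale differences, each lying in an interval of length 2. By (1) and the Azuma–Hoeffding inequality,

$$\mathrm E_Q[\rho_h]\le\frac13\sum_{a=1}^3Q\Big(Z_a>\frac1{3\epsilon}\,\Big|\,y=a\Big)\le e^{-1/(18n\epsilon^2)}\le e^{-1/(90n\rho^2)}.$$

**Upper bound on $\gamma^{\text{hard}}$.** Keep the same construction and let $U$ be the uniform distribution on the features. At each leaf, $w_a$ is the likelihood ratio of $Q(\cdot\mid y=a)$ with respect to $U$. Conditioning successively on the votes read gives $\mathrm E_U[w_a]=1$ and $\mathrm E_U[w_a^2]\le(1+\epsilon^2)^n\le e^{1/20}$. The accuracy of a hard tree under $Q$ is therefore at most

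$$\frac13+\frac13\sum_{a=1}^3\frac12\mathrm E_U|w_a-1|\le\frac13+\frac12\sqrt{e^{1/20}-1}<0.45.$$

Its expected margin is below $-0.1$, which completes the proof. □

## D Proof of Theorem 3

**Lower bound.** Take $S$, $P$ and $n_0$ from the lower bound in Appendix B. There,

$$(1+\epsilon)^{n_0}\le(1+\epsilon)e^{(k-1)(n_0-1)\rho'}\le1.6\,e^{4\kappa_c}<5.$$

By Lemma 8 and (5), a leaf reading at least $n_0$ votes has $P$-probability at most $(2^{-D}(1+\epsilon))^{n_0}/(1-\delta)\le9\cdot2^{-Dn_0}$. In view of (6), every tree with $s$ internal nodes satisfies

$$\mathrm E_P[\rho_h]\le\min\{1,\,9(s+1)2^{-Dn_0}\}\le3\sqrt{2s+1}\;2^{-Dn_0/2}.$$

Taking the expectation of the constraint $\bar\rho_{\boldsymbol\alpha}\ge1$ gives $W(S)\ge2^{Dn_0/2}/3$.

**Upper bound.** Unanimity can be too rare when there are many classes, so we use a more lenient rule. Let $n=\lceil1/\rho\rceil$ and draw labels $Y_0,\dots,Y_n$. Select each index $i\in[n]$ independently with probability $n/(n+i)$. Output $Y_0$ if $Y_i=Y_0$ for every selected $i$, and abstain otherwise. The output is $y$ with probability $p_y\psi(p_y)$, where

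$$\psi(z)=\prod_{i=1}^n\frac{nz+i}{n+i}.$$

The function $\psi$ is increasing on $[0,1]$, and $\psi(0)=\binom{2n}n^{-1}\ge4^{-n}$. By telescoping, $\psi(z-1/n)/\psi(z)=z/(1+z)$. Since $p_y\le p_1-1/n$ for $y\ne1$, the advantage is at least

$$\psi(p_1)\Big(p_1-(1-p_1)\frac{p_1}{1+p_1}\Big)=\psi(p_1)\frac{2p_1^2}{1+p_1}\ge\rho^24^{-n}.$$

A tree of depth $K$ has $2s+1\le2^{K+1}$. Rescaling the ensemble of Lemma 7 therefore gives

$$\log_2W(S)\le\frac{(n+1)D+1}2+2n+2\log_2\frac1\rho.$$

For $\rho\le1/8$, the three terms are at most $0.7D/\rho$, $2.25/\rho$ and $0.75/\rho$. Their sum is at most $4D/\rho$. □

## E Proof of Theorem 4

We add features that allow the sample to be memorized block by block. We then show that memorization has a strictly better ratio of mean margin to penalty than any tree that tests a vote. We may assume that every test asks whether a feature equals 1, since a test with a constant outcome only increases the penalty.

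### E.1 Distribution

Take the distribution $P$ of Section A.3 with $k=3$, $D=1$, $\rho'=2\rho$ and $M=m$. Let $B=\lfloor m/\log^2m\rfloor$ and $b=m/B$. Independently of the votes and the label, draw an *identifier* $(j,u)$ uniformly from $[B]\times[m^3]$. We call $j$ the *block* of the example.

For each block $j'$ and each set $A\subseteq[m^3]$ with $|A|\le2b$, append the feature $1_{j=j',\,u\in A}$, which we call a feature of block $j'$. This defines $\mathcal D$. Its support is $(1,\rho)$-separable, and $\log d=O(b\log m)=O(\log^3m)$.

By (4), $m\delta=o(1/m)$. When bounding the probability of an event about the sample, we may therefore draw the votes and labels from $Q$, at an additive cost of $o(1/m)$. We write $\widehat\rho(h)=\frac1m\sum_i\rho_h(x_i,y_i)$.

### E.2 Trees that test only votes

A *vote tree* is a rounded tree that tests only votes and has at most $m$ leaves. We claim that any two vote trees $g$ and $g'$ satisfy

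$$\mathrm E_Q[\rho_g]\le2m^{-3},\qquad\mathrm E_Q[\max(\rho_g,\rho_{g'})]\le0.35.\tag{7}$$

Let $n_1=\lceil4\log_2m\rceil$. As $\epsilon=4\rho$, we have $n_1\epsilon\le0.005$ for large $m$. A pattern of at most $n_1$ votes thus has all its weights $w_y$ in $[0.99,1.01]$, and in particular has no majority label. A longer pattern has probability at most $2m^{-4}$. The first inequality now follows from (1).

For the second, consider the common refinement of $g$ and $g'$, which has at most $m^2$ cells. On each cell, the three values of $y\mapsto\max(\rho_g,\rho_{g'})$ are a permutation of $(1,1,-1)$, $(1,-1,-1)$, $(1,0,0)$ or $(0,0,0)$. Their sum is at most 1. Cells fixing at most $n_1$ votes therefore contribute at most $1/3+0.01$ in total, and the other cells at most $2m^{-2}$. This proves (7).

### E.3 Properties of the sample

An *outline* consists of two disjoint sets of blocks $J_0,J_1$, with $q=|J_0|+|J_1|\ge1$, and a rounded tree with at most $2q$ internal nodes. Each node is marked by a vote or by a block in $J_1$.

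Given an outline, let $g$ be the vote tree obtained by following the 0-branch at every block node. For $j\in J_1$, define $g_j$ in the same way, except that the 1-branch is followed at nodes marked $j$. Set

$$X_i=\begin{cases}\rho_g(x_i,y_i)&\text{if example }i\text{ is in a block of }J_0,\\ \max(\rho_g,\rho_{g_j})(x_i,y_i)&\text{if example }i\text{ is in block }j\in J_1.\end{cases}$$

For large $m$, the following properties hold simultaneously with probability at least $1-1/m$, where $C$ is an absolute constant.

- **(a)** The identifiers are distinct, and each block contains between $0.99b$ and $1.01b$ examples.
- **(b)** Every vote tree $g$ satisfies $\widehat\rho(g)\le C\sqrt{(2s(g)+1)\log(m)/m}$.
- **(c)** Every outline satisfies $\sum_i(1-X_i)\ge0.48\,b\,(2|J_0|+|J_1|)$, where the sum is over the examples in the blocks of $J_0\cup J_1$.

Property (a) fails with probability at most $1/(2m)+2Be^{-\Omega(b)}$. Property (b) follows from (7), Hoeffding's inequality and a union bound, since there are $m^{O(s+1)}$ vote trees with $s$ nodes. Its failure probability is at most $m^{-2}$ for a suitable $C$.

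For (c), condition on identifiers satisfying (a). For a fixed outline, the $X_i$ are independent, lie in $[-1,1]$, and number at most $1.01qb$. By (7) and Hoeffding's inequality, except with probability $e^{-\Omega(qb)}$,

$$\sum_i(1-X_i)\ge0.99b\,(0.99|J_0|+0.65|J_1|)-0.01qb\ge0.48\,b\,(2|J_0|+|J_1|).$$

There are $m^{O(q)}$ outlines for each $q$, and $b\ge\log^2m$. The union bound over all outlines is thus $o(1/m)$.

### E.4 Comparison of trees

Call a tree *blind* if it tests no vote. We show that, under (a)–(c), every tree $h$ satisfies

$$\widehat\rho(h)\le\frac{\Lambda(s(h))}{\Lambda(2B)},\quad\text{with strict inequality unless }h\text{ is blind}.\tag{8}$$

By Lemma 6, we may assume that $h$ is rounded. Let $s=s(h)$. If $s>2B$, the right-hand side exceeds 1 because $\lambda>0$, and there is nothing to prove. Assume that $s\le2B$ and set $\sigma=\sqrt{(2s+1)/(4B+1)}$. Then

$$\frac{\Lambda(s)}{\Lambda(2B)}\ge\sigma,\qquad\sigma^2\ge\frac s{2B}.$$

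*Case $\sigma\le1/20$.* Let $g$ be the vote tree obtained from $h$ by setting all block features to zero. The two trees agree outside at most $s$ blocks. By (a) and (b), for large $m$,

$$\widehat\rho(h)\le\widehat\rho(g)+2.02\frac sB\le O\Big(\frac\sigma{\sqrt{\log m}}\Big)+4.04\sigma^2<\sigma.$$

*Case $\sigma>1/20$.* Let $J_0$ and $J_1$ be the sets of blocks whose features are tested at no node of $h$ and at exactly one node of $h$, respectively. Let $\nu=2|J_0|+|J_1|$, and let $t$ be the number of nodes testing a vote. Every other block accounts for at least two nodes, so

$$s\ge2B-\nu+t.\tag{9}$$

If $\nu=0$, then $s=2B$ and $t=0$. The tree is blind and (8) holds.

Suppose that $\nu\ge1$. Set to zero the features of all blocks outside $J_0\cup J_1$ and contract the corresponding nodes. By (9), $t\le\nu$, so at most $t+|J_1|\le2(|J_0|+|J_1|)$ nodes remain. Recording only the block of each remaining block feature gives an outline.

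On a block of $J_0$, the tree $h$ agrees with $g$. On a block $j\in J_1$, it agrees at each example with either $g$ or $g_j$, since only one feature of that block is tested. Hence $\rho_h(x_i,y_i)\le X_i$ on these blocks. By (c) and (9),

$$1-\widehat\rho(h)\ge0.96\,\frac\nu{2B}\ge0.96\Big(1-\frac s{2B}\Big)\ge0.96(1+\sigma)(1-\sigma).$$

If $\sigma<1$, the last expression exceeds $1-\sigma$, since $0.96\cdot1.05>1$. If $\sigma=1$, the first inequality gives $\widehat\rho(h)<1$. In both cases $\widehat\rho(h)<\sigma$, which proves (8).

### E.5 Minimizers

By (a), there is a blind tree $h^*$ with $2B$ nodes and margin 1 on the whole sample. For each block in turn, it tests whether the identifier belongs to a training example with label 1, and then to one with label 2. It predicts 3 if all tests fail.

Given any $\boldsymbol\alpha$, let $z=\sum_j\alpha_j\Lambda(s(h_j))/\Lambda(2B)$. By Jensen's inequality and (8),

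$$F_{\text{maxsum}}(\boldsymbol\alpha)\ge\Phi\Big(1-\sum_j\alpha_j\widehat\rho(h_j)\Big)+z\Lambda(2B)\ge\Phi(1-z)+z\Lambda(2B).$$

The right-hand side is the objective value of the ensemble $zh^*$. The second inequality is strict if some tree of positive weight is not blind. Thus every minimizer depends only on the identifier. Under $\mathcal D$, the label is uniform by symmetry and is independent of the identifier, so $R(f_{\boldsymbol\alpha})\ge2/3$. □

**Restricted families of trees.** Suppose that the block features are omitted, so that $d=3m$. Any tree can be pruned to at most $m$ leaves without changing its values on the sample. Lemma 6 and (b) then give $\widehat\rho(h)\le O(r(s(h))/\sqrt{\log m})$ for all trees. Take $\Phi=\exp$ and a fixed $\lambda>0$. For large $m$ and every $\boldsymbol\alpha\ne0$, convexity gives

$$F_{\text{maxsum}}(\boldsymbol\alpha)\ge e+\sum_j\alpha_j\big(\Lambda(s(h_j))-e\,\widehat\rho(h_j)\big)>F_{\text{maxsum}}(0).$$

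A descent algorithm started at zero therefore never moves, whatever cap or search heuristic it uses.

## F Proof of Corollary 5

We apply Theorem 1 of Kuznetsov et al. [2014] to the $m$ families of trees with $0,\dots,m-1$ nodes, using their bound $r(s)$ on the Rademacher complexities. For $c=3$ and a fixed $L\ge1$, it gives the following. With probability at least $1-1/m$, every convex combination $f=\sum_j\alpha_jh_j$ of such trees satisfies

$$R(f)\le\frac1m\sum_{i=1}^m1_{\rho_f(x_i,y_i)\le1/L}+24L\sum_j\alpha_jr(s(h_j))+O\Big(\frac{L\log m}{\sqrt m}\Big).\tag{10}$$

Let $W=\sqrt3/\rho$ for $F_{\text{sum}}$ and $W=16^{1/\rho}$ for $F_{\text{maxsum}}$. There is an ensemble with $\sum_j\alpha_j\sqrt{2s(h_j)+1}\le W$ whose margin, respectively averaged margin, is at least 1 on the support of $\mathcal D$. This follows from separability in the first case and from Appendix D in the second. Multiplying this ensemble by $\log m$ shows that the minimum of the objective is at most

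$$\zeta=\frac{2e}m+Wr(0)\log m.$$

Let $\boldsymbol\alpha$ be a minimizer. Its trees have fewer than $m$ nodes, since pruning a branch that receives no example strictly lowers the penalty. Its penalty is at most $\zeta$, so $\|\boldsymbol\alpha\|_1\le L:=\zeta/r(0)=O(W\log m)$. An example with $\rho_{f_{\boldsymbol\alpha}}\le1$ has loss at least 1 under either objective, so the fraction of such examples is at most $\zeta$.

Add the uniform leaf with weight $L-\|\boldsymbol\alpha\|_1$, which changes no margin, and divide by $L$. Then (10) gives

$$R(f_{\boldsymbol\alpha})\le\zeta+48\zeta+O\Big(\frac{L\log m}{\sqrt m}\Big)=O(W\xi).\qquad\square$$

## G Relationship with other algorithms

**Weak-learning conditions.** For single-label base classifiers, Mukherjee and Schapire [2013] showed that AdaBoost.M1 and AdaBoost.MH [Schapire and Singer, 1999] have the same weak-learning condition, and that the condition of AdaBoost.MR is equivalent to separability. Theorem 2 measures the distance between these conditions as a factor $\Theta(1/\rho^2)$ in depth. Later work has proposed other conditions [Brukhim et al., 2023] and analyzed vector-valued base classifiers [Zou and Xu, 2026]. Our bounds do not apply to general vector-valued leaves.

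**Other additive scores.** The negative parts of Theorems 1–3 for general trees use the margin only through (2). Suppose instead that each leaf carries a score vector $v\in[-1,1]^c$ from a family closed under permutations, and that an example is credited with the total score of its label. For a positive total to identify the label, no sum of admissible vectors may have two positive entries. Adding $v$ to a copy with two coordinates exchanged then gives $v_y+v_{y'}\le0$ for all $y\ne y'$. This implies (2) with $g=(\max_yv_y)_+$, so no score of this kind improves on $\rho_h$.

**MDeepBoostMax.** The objective $F_{\max}$ of Kuznetsov et al. [2014] uses $\rho_{f_{\boldsymbol\alpha}}$ in place of $\bar\rho_{\boldsymbol\alpha}$, and so agrees with $F_{\text{maxsum}}$ on every coordinate axis. By Section 2 and Theorem 1, there are $(D,\rho)$-separable samples on which no single tree of depth less than $D\lceil\kappa_c/\rho\rceil$ decreases $F_{\max}$ from its value at zero. Without restarts, coordinate descent over such trees then stops at the empty ensemble.

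**Post-selection.** By Lemma 6, $\gamma_K(S)>0$ exactly when a randomized $K$-query algorithm that may abstain is correct with conditional probability above $1/2$ on every point of $S$. Cade [2018] studied the bounded-error version of this model for Boolean functions and showed that the majority of $N$ bits requires $\Theta(N)$ queries. That result is the closest precedent for the order $1/\rho$ in Theorem 1. Here, no gap from $1/2$ is required, which makes the two-class problem solvable without any extra depth. The entire cost comes from the presence of a third class.
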